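# A universal quantum speed-up for spectral properties of density operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Purified query-access to a density operator is known to give at most a quadratic advantage over copies. We prove that for properties of the spectrum it always gives a polynomial advantage. Every unitarily invariant problem that can be solved with $S$ copies of $\rho$ can be solved with $S^{19/20+o(1)}$ purified queries, whatever the dimension and rank of $\rho$. One algorithm serves all such problems: it outputs a spectrum that no basis-independent measurement on $S$ copies can tell from the true one. In particular, it simulates weak Schur sampling on $S$ copies with polynomially fewer than $S$ queries. The exponent cannot be lowered below $2/3$, and the analogous theorem for label-invariant properties of classical distributions is false. The proof combines an adversary-bound algorithm, built from fermionic and bosonic Gaussian states, with a stability theorem for weak Schur sampling.

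## 1 Introduction

Gilyén and Li (2020) proposed testing a density operator through a unitary that prepares its purification. They gave fast algorithms for entropy, closeness and independence, and asked whether the advantage of quantum computers in distribution testing is systematic.

Many more individual problems have since been sped up. For a general problem with sample complexity $\mathsf S$ and query complexity $\mathsf Q$, however, what is known is

$$\Omega(\sqrt{\mathsf S})\le \mathsf Q\le \mathsf S .$$

The lower bound is the sample-to-query lifting theorem (Wang and Zhang, 2025; Tang, Wright and Zhandry, 2025). The upper bound is trivial. This paper concerns the missing direction:

> *Is there a broad class of properties for which coherent access is guaranteed to help?*

We show that the class of all properties of the spectrum has such a guarantee.

### 1.1 Problem statements

**Input models.** We compare two ways of accessing a density operator $\rho\in\mathbb C^{n\times n}$.

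**Definition 1 (Sampling and purified query-access).** A sampling algorithm receives copies of $\rho$ and may measure them jointly. A query algorithm may apply controlled versions of $U$ and $U^\dagger$, where $U$ is an arbitrary unitary such that $U|0\rangle$ is a purification of $\rho$. We write $\mathsf S$ and $\mathsf Q$ for the numbers of copies and of queries needed to solve a problem with probability $2/3$.

**Spectral problems.** We assume symmetry and nothing else.

**Definition 2 (Spectral problems and tests).** A *spectral problem* asks to distinguish two disjoint sets of density operators, each closed under unitary conjugation. A *spectral test* on $S$ copies is an operator $0\preceq M\preceq I$ commuting with $W^{\otimes S}$ for every unitary $W$. Put

$$d_S(\rho,\sigma)=\max_M\big|\operatorname{tr}M(\rho^{\otimes S}-\sigma^{\otimes S})\big|,$$

where $M$ ranges over spectral tests.

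By Schur–Weyl duality, $d_S$ is the total variation distance between the outcomes of weak Schur sampling on $\rho^{\otimes S}$ and $\sigma^{\otimes S}$.

### 1.2 Contributions

Let $\delta>0$ be any constant.

- With $O(S^{19/20+\delta})$ queries one can find a diagonal $\sigma$ with $d_S(\rho,\sigma)=o(1)$ (Theorem 9). The bound does not depend on the dimension.
- Every spectral problem has $\mathsf Q=O(\mathsf S^{19/20+\delta})$ (Corollary 10).
- Some spectral problems have $\mathsf Q=\Omega((\mathsf S/\log \mathsf S)^{2/3})$ (Proposition 15).
- Some label-invariant problems about classical distributions have $\mathsf Q=\Omega(\mathsf S/\log\mathsf S)$ (Proposition 16).

| Class of problems | Every problem has $\mathsf Q$ at most | Some problem has $\mathsf Q$ at least |
|---|---|---|
| Classical distributions, label-invariant | $\mathsf S$ | $\boldsymbol{\mathsf S^{1-o(1)}}$ |
| Density operators, unitarily invariant | $\boldsymbol{\mathsf S^{19/20+o(1)}}$ (previously $\mathsf S$) | $\boldsymbol{\mathsf S^{2/3-o(1)}}$ |

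*Table 1. Guaranteed speed-ups. Bold entries are proved here.*

These are query bounds. We do not claim that the algorithm is time-efficient or that $19/20$ is optimal.

### 1.3 Techniques

Let $T$ be slightly larger than $S$, and let $x_i$ be the eigenvalues of $X=T\rho$.

**What copies can see.** Near a point $x$, spectral tests do not resolve lengths below $\sqrt x$. They also do not resolve an interval of length $r$ whose eigenvalues add up to $r^2$. We cut the axis into blocks of these two kinds and prove that a constant number of moments per block determine every spectral test. The key observation is that divided differences of the gradient of a test are derivatives along cycles of matrix entries, and these obey Bessel's inequality.

**What queries can see.** A block near $x$ needs its moments to precision $x^{-1/4}$. We obtain them all at once by writing linear statistics $\operatorname{tr}G(X)$ into phases. To make this cheap we first prepare a *catalyst*, an input-dependent state that is used without being consumed. A bosonic coherent state whose amplitudes are resolvents of $X$ lets us treat all blocks at scale $L$ with about $TL^{-1/8}$ queries.

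**Removing the dimension.** This gives no gain for small $L$. There we add a fermionic catalyst, in which the eigenvalues above $L$ are mostly occupied. Its particle number takes over the role that the dimension has in the $\sqrt{\rho/n}$ encoding of Gilyén and Li. Whenever scale $L$ has to be examined at all, that number is about $\sqrt T$ or less. The two methods meet at $L=T^{2/5}$.

**General recipe.**

1. Find the blocks by repeated bisection.
2. Estimate the moments of every block.
3. Output any spectrum that fits the estimates.
4. Evaluate the desired $S$-copy test on that spectrum, using no further queries.

### 1.4 Related works on distributional property testing

**Sampling algorithms.** Valiant (2011) showed that moments govern symmetric properties of classical distributions with small probabilities. Acharya et al. (2017) and Han, Jiao and Weissman (2018) gave estimators that serve many properties at once, the latter by local moment matching. For density operators, O'Donnell and Wright (2015) analysed spectrum testing through weak Schur sampling. Moment methods underlie recent algorithms (Pelecanos et al., 2026; Bakshi, Singh and Tan, 2026) and lower bounds (Fanizza, O'Donnell and Wadhwa, 2026; Wang, 2026). Those lower bounds construct particular indistinguishable ensembles, whereas Theorem 14 applies around an arbitrary spectrum. The orthogonality in Appendix B is of the same kind as the quantum Hoeffding decomposition used by Chen, Gao and Wang (2026).

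**Query algorithms.** Chen, Wang and Zhang (2025) and Wang (2026) survey the known bounds. Examples are uniformity testing (Canonne, Kothari and O'Donnell, 2025) and entropy estimation (Huang et al., 2026). Dedicated algorithms can do better than ours on their own problems. We know of no earlier bound $\mathsf Q\le\mathsf S^{1-\Omega(1)}$ for all spectral problems.

**Borrowed ideas.** Paying for stored data in order to make later queries cheaper goes back to Brassard, Høyer and Tapp (1998); see also Belovs (2012). Reading many numbers from one phase function is due to Jordan (2005). The function $P$ below is the one that delimits the subordination domain of Biane (1997). Lemma 13 is a quantitative relative of the connectivity results of Arnold (1986) and Kostov (1989) for Vandermonde maps.

### 1.5 Organization of the paper

Section 2 fixes notation and recalls the adversary bound. Section 3 estimates linear statistics, and Section 4 proves the main theorem. Appendices A–C prove three analytic lemmas, and Appendix D proves the lower bounds.

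## 2 Preliminaries

### 2.1 Notation

Fix $\delta\in(0,1)$ and let $S$ be large. Let $T$ be the power of two with $S^{1+\delta}\le T<2S^{1+\delta}$, and put

$$\eta=\sqrt{2S/T},\qquad k=\lceil 5/\delta\rceil,\qquad v_0=T^{-10}.$$

Then $T\eta^k\le1$. Constants in $O$ and $\Omega$ depend only on $\delta$, and $\lesssim$ also hides a fixed power of $\log T$. When such a bound is a hypothesis, its constants are known to the algorithm.

Write $U|0\rangle=T^{-1/2}\sum_{ij}A_{ij}|i\rangle|j\rangle$, where the second register is the purifying one. Then $X=AA^\dagger=T\rho$. For an interval $V$ and a complex number $z$, define

$$\mu_x(V)=\sum_{x_i\in V}x_i,\qquad P(z)=\sum_i\frac{x_i}{|x_i-z|^2}.$$

Two elementary bounds hold term by term, hence for any sum of this form with nonnegative weights. If $r'=\Omega(r)$ and $|u'-u|=O(r')$, then

$$P(u'+\mathrm ir')=O(P(u+\mathrm ir)).\tag{1}$$

If $V$ has length $r$, $u\in V$ and $v>0$, then

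$$\frac1r\int_VP(a+\mathrm iv)\,da=O(1+r/v)\,P(u+\mathrm ir).\tag{2}$$

We call $V$ *calm* if $P(u+\mathrm i|V|)\lesssim1$ for $u\in V$.

### 2.2 The adversary bound

Consider a finite set of oracles. We denote two of them by $U_A,U_B$, with matrices $A,B$, and put $Y=BB^\dagger$ and $\Delta=A-B$. For a function $\mathsf T(A,B)$, let $\operatorname{Adv}(\mathsf T)$ be the least value of $\max_A\|\mathbf u_A\|\max_B\|\mathbf v_B\|$ subject to

$$\mathsf T(A,B)=\langle \mathbf u_A|(U_A-U_B)\otimes I|\mathbf v_B\rangle .$$

**Theorem 3** (Belovs, 2015, Theorem 11, extending Lee et al., 2011). *Unit vectors $\tau_A$ can be prepared to any constant error with $O(1+\operatorname{Adv}(1-\langle\tau_A|\tau_B\rangle))$ queries.*

The quantity $\operatorname{Adv}$ is a norm. It does not increase when $\mathsf T$ is multiplied entrywise by a Gram matrix of unit vectors. It is the same for $\mathsf T$ and its *mirror* $\overline{\mathsf T(B,A)}$, because $U_B^\dagger-U_A^\dagger=U_A^\dagger(U_A-U_B)U_B^\dagger$. Applying $U_A-U_B$ to $|0\rangle$ shows that, for unit vectors $\mathbf v_B$,

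$$\operatorname{Adv}\Big(\sum_{ij}\Delta_{ij}\langle \mathbf u_{A,ij}|\mathbf v_B\rangle\Big)^2\le T\max_A\sum_{ij}\|\mathbf u_{A,ij}\|^2.\tag{3}$$

Only finitely many vectors ever occur, so infinite-dimensional auxiliary spaces are harmless.

## 3 Estimating linear statistics with purified query-access

Fix a parameter $t\ge0$ and put

$$R_A=(1+tX)^{-1},\quad \tilde A=R_AA,\quad \tilde X=R_AX,$$

$$\Gamma=A^\dagger(1+tBA^\dagger)^{-1},\qquad \Gamma'=(1+tBA^\dagger)^{-1}B .$$

Define $R_B,\tilde B,\tilde Y$ likewise. Exchanging $A$ and $B$ turns $\Gamma$ into $\Gamma'^\dagger$. The eigenvalues of $\tilde X$ and $\tilde A\tilde A^\dagger$ are

$$\xi_i=\frac{x_i}{1+tx_i}\qquad\text{and}\qquad w_i=\frac{x_i}{(1+tx_i)^2},$$

and we set $\tilde P(z)=\sum_iw_i/|\xi_i-z|^2$. Clearing the inverses gives

$$\tilde X-B\Gamma=R_A\Delta\Gamma,\qquad \tilde X-\tilde Y=R_A\Delta\Gamma+\Gamma'\Delta^\dagger R_B,\tag{4}$$

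$$\tilde A-\tilde B=R_A\Delta(1+tA^\dagger B)^{-1}-t\,\Gamma'\Delta^\dagger\tilde B.\tag{5}$$

The two terms in (5) are $\tilde A-\Gamma'$ and $\Gamma'-\tilde B$. We use these identities only after multiplying by $\det(1+tA^\dagger B)$, so they extend by continuity to pairs for which the inverse does not exist.

### 3.1 A fermionic catalyst

**Lemma 4.** *Let $t=0$, or let $0<t\le1$ and suppose that every input satisfies $P(-L')\lesssim1$ for all $L'\ge1/t$. There are unit vectors $\Psi_A$ and vectors $\Psi_{A,jl}$ with*

$$\langle\Psi_{A,jl}|\Psi_B\rangle=\langle\Psi_A|\Psi_B\rangle\,\Gamma_{jl},\qquad \sum_{jl}\|\Psi_{A,jl}\|^2\le Z^2,$$

$$\operatorname{Adv}(1-\langle\Psi_A|\Psi_B\rangle)\lesssim T^{19/20}.$$

*Here $Z^2=T$ if $t=0$, and $Z^2\lesssim t^{-2}+T^{3/5}/t$ otherwise.*

*Proof.* If $t=0$, then $\Gamma=A^\dagger$ and scalars suffice. Let $t>0$ and $m=\lceil T^{2/5}\rceil$. Take fermionic modes $c_l,d_j$. The vectors

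$$\exp\Big(\sqrt t\sum_{lj}A_{lj}c_l^\dagger d_j^\dagger\Big)|\mathrm{vac}\rangle$$

have inner products $\det(1+tA^\dagger B)$ by the Cauchy–Binet formula. Let $\Psi_A$ be the normalized $m$-th tensor power of this vector. The derivative of the determinant with respect to $B_{lj}$ is $t\,\Gamma_{jl}\det(1+tA^\dagger B)$. So the first claim holds with

$$\Psi_{A,jl}=\frac1{m\sqrt t}\sum_{s=1}^m(d_jc_l)^{(s)}\Psi_A,$$

where the superscript indicates the tensor factor.

In the singular bases of $A$, each factor consists of independent pairs. Pair $l$ is occupied with probability $\pi_l=t\xi_l$. Put $\bar N=\sum_l\pi_l$. Separating the products of distinct and of equal factors gives

$$\sum_j\|\Psi_{A,jl}\|^2\le \frac{\pi_l(1-\pi_l)}t+\frac{\pi_l(1+\bar N)}{tm}=w_l+\xi_l\frac{1+\bar N}m.\tag{6}$$

The hypothesis gives $\mu_x([0,2L'])\lesssim\min(L'^2,T)$ for $L'\ge1/t$. Thus the eigenvalues in $[L',2L']$ contribute $\lesssim\min(L',T/L')\le\sqrt T$ to $\bar N$. The same bound, with $L'=1/t$, holds for those below $1/t$. Hence $\bar N\lesssim\sqrt T$. Also $\sum_lw_l=t^{-2}P(-1/t)\lesssim\min(t^{-2},T)$. Summing (6) gives the bound on $Z$.

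Finally, let $K^\tau$ be the Gram matrix $\langle\Psi_A|\Psi_B\rangle$ with $t$ replaced by $\tau\in[0,t]$. Evaluate all matrices at $\tau$. By (4),

$$\partial_\tau K^\tau=mK^\tau\operatorname{tr}\big(B\Gamma-\tfrac12\tilde X-\tfrac12\tilde Y\big)=-\tfrac m2K^\tau\big(\operatorname{tr}(\Delta\Gamma R_A)+\text{mirror}\big).$$

Apply (3), with the $l$-th term of (6) weighted by $(1+\tau x_l)^{-2}$. This gives

$$\operatorname{Adv}(\partial_\tau K^\tau)^2\le m^2T\Big(1+\frac{1+\bar N}m\Big)\sum_lw_l\lesssim mT^{3/2}\min(\tau^{-2},T),$$

with a maximum over inputs understood. Since $K^0=1$, integration gives $\operatorname{Adv}(1-K^t)\lesssim m^{1/2}T^{3/4}\lesssim T^{19/20}$. ∎

### 3.2 Phases from a bosonic catalyst

Write $z=u+\mathrm iv$. Let $\omega$ be a measure on $\{v\ge v_0\}$, and let $\mathcal Z$ be a finite family of real functions $\zeta(z)$ with $|\zeta|\le1$. Put

$$\varphi_\zeta(\xi)=\int\zeta(z)\operatorname{Im}\frac1{\xi-z}\,d\omega,\qquad \Phi_\zeta(A)=\sum_iw_i\varphi_\zeta(\xi_i).$$

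**Lemma 5.** *In the setting of Lemma 4, suppose that for every input and every $\zeta\in\mathcal Z$, each of*

$$\int\tilde P\,\frac{d\omega}v,\qquad \Big(\int\frac{d\omega}v\Big)^2,\qquad t^2\sum_iw_i\int\frac{d\omega}v,\qquad \max_i\big(w_i\varphi_\zeta'(\xi_i)\big)^2\tag{7}$$

*is at most $\mathcal E$. Then $|\mathcal Z|^{-1/2}\sum_\zeta e^{\mathrm i\Phi_\zeta(A)}|\zeta\rangle$ can be prepared to trace distance $1/20$ with $\lesssim T^{19/20}+Z\sqrt{T\mathcal E}$ queries.*

*Proof.* Regard $L^2(\omega;\mathbb C)$ as a real Hilbert space. Let $F(\xi)$ be its element $z\mapsto\sqrt v/(\xi-z)$, with real coordinates $F_p(\xi)$. Then $\|F\|^2=\varphi_1$, where the subscript is the constant function $1$. For $0\le s\le1$, let $\Theta_A$ be the coherent state with amplitude $\sqrt s\,\mathbf a_A$, where $\mathbf a_A=(F_p(\tilde X)\tilde A)_p$. The states $\Psi_A\otimes\Theta_A$ have Gram matrix

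$$K_s=\langle\Psi_A|\Psi_B\rangle e^{s\ell},\qquad \ell=\langle \mathbf a_A,\mathbf a_B\rangle-\tfrac12\|\mathbf a_A\|^2-\tfrac12\|\mathbf a_B\|^2 .$$

*Step 1: basic terms are cheap.* Call

$$\mathsf T=\operatorname{tr}\Big(\Delta\Gamma\Big[D(\tilde X)+\sum_pF_p(\tilde Y)\tilde B\tilde A^\dagger E_p(\tilde X)\Big]\Big)$$

*basic* if $D(\xi_i)^2$, $(w_i\langle E(\xi_i),F(\xi_i)\rangle)^2$ and $\sum_iw_i\|E(\xi_i)\|^2$ are always at most $\mathcal E$. We claim that then

$$\operatorname{Adv}(K_s\mathsf T)=O\big(Z\sqrt{T\mathcal E/s}\big).\tag{8}$$

The one-particle states displaced by $\sqrt s\,\mathbf a_A$, denoted $\Theta_{A,plq}$, are orthonormal and orthogonal to $\Theta_A$. They satisfy

$$\langle\Theta_{A,plq}|\Theta_B\rangle=\sqrt s\,(\mathbf a_B-\mathbf a_A)_{plq}\langle\Theta_A|\Theta_B\rangle .$$

Substitute $\mathbf a_B=\mathbf a_A+(\mathbf a_B-\mathbf a_A)$ in $\mathsf T$, and put $D'=D(\tilde X)+\sum_pF_p(\tilde X)\tilde A\tilde A^\dagger E_p(\tilde X)$. Then $K_s\mathsf T$ has the form (3), with $\mathbf v_B=\Psi_B\otimes\Theta_B$ and

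$$\langle\mathbf u_{A,ij}|=\sum_l\langle\Psi_{A,jl}|\otimes\Big(D'_{li}\langle\Theta_A|+\frac1{\sqrt s}\sum_{p,q}\big(\tilde A^\dagger E_p(\tilde X)\big)_{qi}\langle\Theta_{A,plq}|\Big).$$

The squared norms add up to at most $Z^2\big(\|D'\|^2+s^{-1}\sum_iw_i\|E(\xi_i)\|^2\big)$. This proves (8).

*Step 2: linear terms.* For any $|\zeta|\le1$, let $\mathsf L_\zeta=\operatorname{tr}(\tilde A^\dagger\varphi_\zeta(\tilde X)(\tilde A-\tilde B))$. By (5) and $(1+tA^\dagger B)^{-1}A^\dagger=\Gamma$,

$$\mathsf L_\zeta=\operatorname{tr}\big(\Delta\Gamma R_A^2\varphi_\zeta(\tilde X)\big)+\text{mirror of }\;t\operatorname{tr}\big(\Delta\Gamma\varphi_\zeta(\tilde Y)\tilde B\tilde A^\dagger\big).$$

We have $|\varphi_\zeta|\le\int d\omega/v$ and $tw_i\le1$. Also $\varphi_\zeta=\langle e,F\rangle$ for $e=\mathrm i\zeta/\sqrt v$, and $\|e\|^2\le\int d\omega/v$. By (7), both terms are basic, the second with $E=te$.

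*Step 3: bilinear terms.* Let $\Pi_i,\Pi'_j$ project onto the eigenvectors of $\tilde X,\tilde Y$, and let $\xi'_j$ be the eigenvalues of $\tilde Y$. Write

$$[\![h]\!]=\sum_{ij}h(\xi_i,\xi'_j)\operatorname{tr}(\tilde A^\dagger\Pi_i\Pi'_j\tilde B).$$

Consider, for $\zeta\in\mathcal Z$, the two functions

$$\frac{\varphi_\zeta(\xi)-\varphi_\zeta(\xi')}{\xi-\xi'}=-\int\zeta\operatorname{Im}\frac{d\omega}{(\xi-z)(\xi'-z)},$$

$$\frac{\|F(\xi)-F(\xi')\|^2}{\xi-\xi'}=-\int\operatorname{Im}\frac{d\omega}{(\xi-z)(\xi'-\bar z)} .$$

Each has the form $h=\langle E(\xi),F(\xi')\rangle$ with $\|E(\xi)\|^2\le\int d\omega/(v|\xi-z|^2)$. On the diagonal they equal $\varphi_\zeta'$ and $0$. Now

$$[\![(\xi-\xi')h]\!]=\sum_{ij}h(\xi_i,\xi_j')\operatorname{tr}\big(\tilde A^\dagger\Pi_i(\tilde X-\tilde Y)\Pi'_j\tilde B\big).$$

Insert (4). The part with $R_A\Delta\Gamma$ is basic by (7), with $E_p(\tilde X)R_A$ in place of $E_p(\tilde X)$. The other part is its mirror up to sign, since $h$ is symmetric or antisymmetric.

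*Step 4: interpolation.* Expanding the definitions gives

$$-2\ell=\mathsf L_1+\operatorname{mirror}(\mathsf L_1)+[\![\,\|F(\xi)-F(\xi')\|^2]\!],$$

$$\Phi_\zeta(A)-\Phi_\zeta(B)=\mathsf L_\zeta-\operatorname{mirror}(\mathsf L_\zeta)+[\![\varphi_\zeta(\xi)-\varphi_\zeta(\xi')]\!].$$

So both are signed sums of $O(1)$ basic terms and mirrors of basic terms. Integrating $\partial_sK_s=\ell K_s$ and using (8) gives $\operatorname{Adv}(K_0-K_1)=O(Z\sqrt{T\mathcal E})$. The derivative of $K_1e^{\mathrm i\lambda(\Phi_\zeta(B)-\Phi_\zeta(A))}$ in $\lambda$ obeys the same bound. Integrate over $\lambda\in[0,1]$, average over $\zeta$, and add the bound on $\operatorname{Adv}(1-K_0)$ from Lemma 4. Theorem 3 now prepares the desired state in tensor product with $\Psi_A\otimes\Theta_A$. ∎

### 3.3 Many statistics at once

**Definition 6 (Probe).** Let $V\subset[0,\infty)$ be an interval of length $r$ with $1\le\sup V=O(T)$. Let $L$ be the least power of two with $L\ge\sup V$, and suppose $r=\Omega(\sqrt L)$. A *probe of scale $L$ on $V$* is a function $G(x)=x\psi(x)$ such that:

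- $\psi$ is continuous on $[0,\infty)$ and vanishes outside $V$;
- away from $O(1)$ positive points, called *kinks*, $\psi$ is $C^2$ and $|\psi^{(j)}|=O(1/(Lr^j))$ for $j=0,1,2$.

Its *load* is

$$\lambda(G)=1+\frac1r\sum_{\text{kinks }a}\int_{v_0}^rP(a+\mathrm iv)\,dv .$$

Let $\kappa(u)=16v_0^3/(\pi(u^2+4v_0^2)^2)$, a probability density. Appendix A proves the following.

**Lemma 7.** *Let $G$ be a probe on a calm interval $V$, and let $t\in\{0,1/L\}$. There is an $O(1/(Lr))$-Lipschitz function $\varphi_G$ with $w_i\varphi_G(\xi_i)=G(x_i)$. It is supported on the image of $V$ under $x\mapsto x/(1+tx)$, together with $[-r,0]$ if $0\in V$. There is also a signed measure $q_G$ on $\{v\ge v_0\}$ with*

$$\int\operatorname{Im}\frac{dq_G}{\xi-z}=(\kappa*\varphi_G)(\xi),\qquad \int\frac{d|q_G|}v=O(1/L),\qquad\int\tilde P\,\frac{d|q_G|}v\lesssim\frac{\lambda(G)}L .$$

*Both $\varphi_G$ and $q_G$ depend only on the probe and on $t$.*

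**Theorem 8.** *Let $\mathcal G$ be a family of probes of scale $L$ on calm intervals $V_G$. Suppose that*

$$\sum_G\lambda(G)\lesssim\sqrt L,\qquad \sup_x\sum_{G:\,x\in V_G}\frac1{|V_G|}\lesssim\frac1{\sqrt L}.\tag{9}$$

*Then $\lesssim T^{19/20}$ queries suffice to estimate all $\operatorname{tr}G(X)$ to within $L^{-1/4}/\log^2T$, with failure probability at most $1/T$.*

*Proof.* It suffices to treat a finite $T^{-10}$-dense subset of the oracles that satisfy the hypotheses. Such a perturbation changes the output of one run by $o(1)$ in total variation. It changes each $\operatorname{tr}G(X)$ by $O(T^{-9})$, since $G$ is $O(1)$-Lipschitz.

Take $t=0$ if $L>T^{2/5}$, and $t=1/L$ otherwise. Calmness gives $P(-L')\lesssim1$ for $L'\ge L$, so Lemma 4 applies. Put

$$\Lambda=10L^{1/4}\log^2T,\qquad \omega=2\pi\Lambda\sum_G|q_G| .$$

Let $\mathcal Z$ consist of the densities, relative to $\omega$, of the measures $2\pi\Lambda\sum_G(j_G/T^3)q_G$, indexed by tuples of integers $0\le j_G<T^3$.

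By Lemma 7 and (9), both $\int d\omega/v$ and $\int\tilde P\,d\omega/v$ are $\lesssim L^{-1/4}$. The factor $t^2\sum_iw_i$ is $0$ or $P(-L)\lesssim1$. The second part of (9) gives $|\varphi_\zeta'|\lesssim L^{-5/4}$. We have $w_i\le2L$ unless $t=0$ and $x_i>2L$, and in that case the tail of $\kappa$ makes $w_i\varphi_\zeta'(\xi_i)$ smaller than $1/T$. So (7) holds with $\mathcal E\lesssim L^{-1/4}$, and

$$Z^2T\mathcal E\lesssim\begin{cases}T^2L^{-1/4},&L>T^{2/5},\\ TL^{7/4}+T^{8/5}L^{3/4},&L\le T^{2/5}.\end{cases}$$

Both are $O(T^{19/10})$, so Lemma 5 costs $\lesssim T^{19/20}$ queries.

The prepared state is a product over $G$ of Fourier states with frequencies $\Lambda\sum_iw_i(\kappa*\varphi_G)(\xi_i)$. These equal $\Lambda(\operatorname{tr}G(X)+O(T^{-9}))$, and are $o(T^3)$ in size. As in phase estimation, an inverse Fourier transform finds a given frequency to within $6$ with probability at least $7/8-1/20$. Take coordinatewise medians of $O(\log T)$ runs. ∎

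## 4 A universal algorithm for spectral problems

**Theorem 9.** *For every $\delta\in(0,1)$ there is an algorithm that, given $S$ and purified query-access to a density operator $\rho$ of any dimension, makes $O(S^{19/20+\delta})$ queries. With probability $1-O(1/\log S)$ it outputs a diagonal density operator $\sigma$ with $d_S(\rho,\sigma)=O(S^{-\delta/3})$.*

**Corollary 10.** *Every spectral problem satisfies $\mathsf Q=O(\mathsf S^{19/20+\delta})$, with a constant depending only on $\delta$.*

*Proof.* For bounded $\mathsf S$, use $\mathsf Q\le\mathsf S$. Otherwise, average an optimal tester over unitary conjugation to obtain a spectral test $M$ that solves the problem. Run Theorem 9 with $S=\mathsf S$, and accept if $\operatorname{tr}M\sigma^{\otimes S}>1/2$. ∎

In the same way one can sample, up to $o(1)$ in total variation, the output of any unitarily invariant estimator on $S$ copies. Theorem 9 follows from Lemma 11 and Theorem 14 below.

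### 4.1 The algorithm and its query complexity

For an interval $C$, let $3C$ and $5C$ be its dilations about its centre, intersected with $[0,\infty)$. Let $0\le\chi_C\le1$ be a rescaling of a fixed smooth bump, equal to $1$ on $3C$ and supported in $5C$.

**Algorithm 1.**

1. Start from the *cell* $[0,4T]$ and proceed level by level. A cell $C$ with $|C|^2\le4\sup C$ is *final*. For every other cell, estimate $\sum_ix_i\chi_C(x_i)/|C|^2$ to within $1$. If the estimate is at least $2$, the cell is final. Otherwise bisect it.
2. Choose an independent uniform *cut* in the middle third of each final cell, and a uniform $\upsilon\in[1,2]$. The *blocks* are the closed intervals between consecutive cuts, and the one from $0$ to the first cut.
3. For a block $I=[a,b]$, put $r=b-a$ and $\varepsilon_I=b^{-1/4}$. Let $c_I(x)$ be $(x-a)/r$ clipped to $[0,1]$. Let $\mathcal H_I$ consist of
   - the powers $c_I^j$ for $1\le j\le k$;
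   - if $a>0$, the functions $\min(c_I,s/r)$ for $s\in\{\upsilon2^l:l\in\mathbb Z\}\cap[T^{-3},r]$.

   Estimate $\operatorname{tr}H(X)$ to within $\varepsilon_I/4$ for all $I$ and all $H\in\mathcal H_I$.
4. Find $y\in\mathbb R_{\ge0}^n$ with sum $T$ such that each $\sum_iH(y_i)$ is within $\varepsilon_I/4$ of its estimate. Output $\sigma=\operatorname{diag}(y)/T$.

If the estimates are correct, then $y=x$ is a valid choice in Step 4.

We record the geometry, assuming that Step 1 is correct. Every cell has $|C|\ge4$ and $|C|^2\ge\sup C$. Moreover,

$$\mu_x(5C)+4\sup C\ge|C|^2\quad(C\text{ final}),\qquad \mu_x(3C)\le3|C|^2\quad(C\text{ bisected}).\tag{10}$$

The first cell is bisected, so the blocks cover $[0,2T]$. Let $C_I$ be the longer of the at most two final cells that a block $I$ meets. Then $I\subset5C_I$ and $|C_I|/3\le r\le2|C_I|$. Also $r>1$ and $r\ge\sqrt b/3$, and either $a=0$ or $a\ge b/6$. Consequently there are $O(\sqrt L)$ blocks with $b\le L$, and

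$$\varepsilon_I<1,\qquad\sum_I\varepsilon_I^2=O\Big(\sum_I\frac rb\Big)=O(\log T).\tag{11}$$

**Lemma 11.** *With $\lesssim T^{19/20}$ queries, all estimates in Algorithm 1 can be made correct with probability $1-O(1/\log T)$.*

*Proof.* Let $C$ be a cell, and assume that the earlier levels were processed correctly. Applying (10) to its ancestors gives $\mu_x([u-h,u+h])=O(h^2)$ for $u\in C$ and $h\ge|C|$. Summing over dyadic $h$ shows that $C$ is calm. By (1), so is every interval $V$ with $|V|=\Omega(|C|)$ at distance $O(|V|)$ from $C$. This covers all the intervals used below.

In Step 1, the function $x\chi_C(x)/|C|^2$ is a probe on $5C$ without kinks. The probes of one level and one scale satisfy (9). So $O(\log^2T)$ uses of Theorem 8 suffice.

For Step 3, fix a smooth function $\theta$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\theta_l(x)=\theta((x-b)/(2^lr))$. For $H\in\mathcal H_I$, on $[0,T]$ we have

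$$H=\big(H-H(b)\theta_0\big)+\sum_{l\ge0:\;2^lr\le T}H(b)(\theta_l-\theta_{l+1}).$$

The first term is a probe on $[a,b+2r]$, with kinks among $a$, $b$ and $a+s$. The others are probes on $[b+2^lr,\,b+2^{l+2}r]$ without kinks. There are $O(\log T)$ terms, all of scale at least $b$, so the precision of Theorem 8 is sufficient. It remains to check (9) at each scale $L$.

Each block gives $\lesssim1$ probes, and only blocks with $b\le L$ give probes of scale $L$. Consider those probes whose interval has length in $[h,2h]$ and contains a given point. Their blocks have $b$ within $O(h)$ of that point. If $h$ is less than a small constant times $L$, these blocks have length $\Omega(\sqrt L)$, so there are $O(h/\sqrt L)$ of them. Otherwise there are $O(\sqrt L)=O(h/\sqrt L)$ of them. Summing over dyadic $h$ gives the second part of (9).

For the load, condition on the cells. Each possible kink $a'\in\{a,b,a+\upsilon2^l\}$ of a block $I$ has density $O(1/h)$ on a calm interval of length $\Theta(h)$, for some $h=O(|C_I|)$. Indeed, for a cut take $h$ to be the length of its cell. For $a+\upsilon2^l$, take the larger of $2^l$ and the length of the cell of $a$. By (2), $\mathbb E\,P(a'+\mathrm iv)\lesssim1+h/v$. So the expected total load of the probes from one block is $\lesssim1$. Probes of scale $L$ come only from the first $O(\sqrt L)$ blocks. Markov's inequality, with slack $\log^2T$, gives the first part of (9) for all $L$ simultaneously. ∎

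### 4.2 Stability of spectral tests

Fix a spectral test $M$, and extend it to all matrices by taking a Poisson number of copies:

$$f(X)=e^{-\eta^2\operatorname{tr}X}\sum_{N\ge S}\frac{\eta^{2N}}{N!}\operatorname{tr}\big((M\otimes I)X^{\otimes N}\big).$$

Then $f(T\rho)=\Pr[\operatorname{Poi}(2S)\ge S]\operatorname{tr}M\rho^{\otimes S}$, and this probability is at least $1/2$. For a vector $\gamma$, write $f(\gamma)=f(\operatorname{diag}\gamma)$. For a nonempty set $J$ of indices, define the divided difference of the gradient,

$$g[J]=\sum_{i\in J}\frac{\partial_if(\gamma)}{\prod_{l\in J\setminus i}(\gamma_i-\gamma_l)} .$$

It extends continuously to coinciding coordinates. For an interval $V$, let $e_j(V)$ be the maximum of $|V|^j|g[J]|$ over $j$-sets $J$ whose coordinates lie in $V$, or $0$ if there are none.

Call $V$ *standard* if $V=[q2^p,(q+2)2^p]$ for integers $p,q\ge0$ and $\sup V=O(T)$. Call it *crowded* for $\gamma$ if $\mu_\gamma(V)+\sup V=\Omega(|V|^2)$, with any fixed constant. Appendix B proves the following.

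**Lemma 12.** *If all $\gamma_i\ge T^{-7}$ and $j\le k+1$, then $\sum_Ve_j(V)^2\lesssim\eta^{2j}$, where $V$ ranges over the crowded standard intervals.*

A *move of order $j$ and weight $\tau_0$* takes $j$ coordinates $u_i$, $i\in J$, along the roots of $\prod_{i\in J}(z-u_i)\mp\tau$ for $0\le\tau\le\tau_0$. The roots must be real and distinct for $0<\tau<\tau_0$. In terms of the current positions, root $i$ has velocity $\pm1/\prod_{l\in J\setminus i}(u_i-u_l)$. So for a move made inside a block $I$, in the coordinate $c_I$,

$$|df/d\tau|=|I|^j|g[J]|\le e_j(I).\tag{12}$$

Only moves of order one change the sum of the coordinates.

For vectors $u,v$, the $i$-th *segment* is the open interval between $u_i$ and $v_i$, and its sign is that of $v_i-u_i$. Let $D$ be the signed sum of the indicators of the segments. Then $\sum_i(H(v_i)-H(u_i))=\int H'D$. If both vectors are sorted, segments of opposite signs are disjoint. Appendix C proves the following.

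**Lemma 13.** *Let $u,v$ have entries in $[0,1]$, with segments of opposite signs disjoint. Suppose that their first $k$ power sums agree to within $\varepsilon$. Then finitely many moves carry $u$ to $v$, with each $u_i$ travelling monotonically to $v_i$. The moves of order at most $k$ come first and have total weight $O(\varepsilon)$. The rest have order $k+1$ and total weight at most $\|u-v\|_1$.*

**Theorem 14.** *Suppose that Step 1 of Algorithm 1 is correct. Let $y\ge0$ have sum $T$, and suppose $|\sum_iH(x_i)-\sum_iH(y_i)|\le\varepsilon_I/2$ for all blocks $I$ and all $H\in\mathcal H_I$. Then $d_S(\rho,\operatorname{diag}(y)/T)\lesssim\eta$.*

*Proof.* We connect $x$ to $y$ by a path along which $f$ changes by $\lesssim\eta$.

*Step 1: tiny eigenvalues.* In each of $x$ and $y$, merge the entries below $T^{-3}$ into groups with totals in $[T^{-3},2T^{-3}]$, except for one smaller group. On a diagonal state the acceptance probability is $\mathbb E\langle\mathbf i|M|\mathbf i\rangle$, where $\mathbf i$ is a word of $S$ independent letters. By invariance, $\langle\mathbf i|M|\mathbf i\rangle$ depends only on which letters are equal. Two letters fall in the same group with probability $O(T^{-2})$, so merging changes $f$ by $O(T^{-2})$.

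Sort both vectors in decreasing order, restrict $M$ to the first $\min(n,T^4+1)$ basis vectors, and raise entries below $T^{-7}$ to $T^{-7}$. This changes $f$ by $O(T^{-3})$, since $|\partial_if|\le1$ by (13) below. The statistics now agree to within $\varepsilon_I$. The first part of (10) still holds, because the intervals $5C$ have integer endpoints.

*Step 2: segments that cross a cut.* No segment covers the interior of a block $I$, since the statistic $c_I$ would then differ by at least $1$. Let $I=[a,b]$ with $a>0$. The segments containing $a$ have a common sign, and their right ends are $a+h_i$ with $0<h_i<r$. Let $h=\max h_i$.

If $h\ge2T^{-3}$, some $s\in(h/2,h]$ occurs in $\mathcal H_I$. The function $D$ has constant sign on $(a,a+s)$, so

$$\tfrac12\sum_ih_i\le\sum_i\min(h_i,s)\le\Big|\int_a^{a+s}D\Big|\le\varepsilon_Ir .$$

Otherwise $\sum_ih_i=O(T^{-2})$, since only $O(T)$ entries exceed $a$. In both cases, moves of order one inside $I$, of total weight $O(\varepsilon_I)$, bring these right ends to $a$. Do this at every cut, and call the resulting vectors $x'$ and $y'$.

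*Step 3: the path.* Assign each index $i$ to a block containing both $x'_i$ and $y'_i$. In block $I$, the first $k$ power sums of the assigned entries, in the coordinate $c_I$, agree to within $O(\varepsilon_I)$. Apply Lemma 13 in every block. The resulting path has four phases:

1. the moves from $x$ to $x'$;
2. the moves of order at most $k$ from Lemma 13;
3. the moves of order $k+1$, ending at $y'$;
4. the moves from $y'$ to $y$.

Within a phase, different blocks move different coordinates. Phase 3 has total weight $O(T)$. In each other phase, block $I$ uses weight $O(\varepsilon_I)$. There we run all blocks simultaneously, each spending its weight at a constant rate over one unit of time.

*Step 4: crowding persists.* We claim that each block $I=[a,b]$ lies in a standard interval $V_I$ that is crowded at every point $\gamma$ of the path.

Among the intervals $5C$ with $C$ final, choose $V$ to maximize $|V|-\operatorname{dist}(a,V)/10$. One candidate contains $I$, so $|V|\ge|I|$ and $\operatorname{dist}(a,V)\le10|V|$. A block within distance $d|V|$ of $V$ lies in a candidate whose distance from $a$ is at most $\operatorname{dist}(a,V)+(1+d)|V|$. By maximality, that block has length at most $(1+(1+d)/10)|V|$. Hence there is a standard interval $V_I$ of length $O(|V|)$ containing $I$, $V$, all blocks that meet $V$, and two more blocks on each side where these exist.

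Consider the indices assigned to a block that meets $V$, or to the block preceding those. They include every $i$ with $x_i\in V$, and their coordinates stay in $V_I$. Their sum changes only through moves of order one, by $O(|V|)$ in total. Thus

$$\mu_\gamma(V_I)\ge\mu_x(V)-O(|V|).$$

Since $|V|\le\sup V\le\sup V_I$, the claim follows from (10).

*Step 5: summation.* We have $e_j(I)\le(|I|/|V_I|)\,e_j(V_I)$. The blocks inside a given interval $V$ satisfy $\sum(|I|/|V|)^2\le1$. So Lemma 12 gives $\sum_Ie_j(I)^2\lesssim\eta^{2j}$ along the whole path. By (11), (12) and Cauchy–Schwarz,

$$|f(x)-f(y)|\lesssim\eta\Big(\sum_I\varepsilon_I^2\Big)^{1/2}+T\eta^{k+1}\lesssim\eta .$$

The error from Step 1 is smaller, and the bound is uniform in $M$. ∎

Since $T=\Theta(S^{1+\delta})$ and $\eta=\Theta(S^{-\delta/2})$, this proves Theorem 9.

## 5 Future work and open questions

- What is the least exponent $c$ such that $\mathsf Q\le\mathsf S^{c+o(1)}$ for all spectral problems? We have shown $2/3\le c\le19/20$.
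- Can weak Schur sampling on $S$ copies be simulated with $S^{1-\Omega(1)}$ queries and polynomially many gates?
- Which natural condition on a label-invariant property of classical distributions guarantees a polynomial speed-up? It must exclude the exact counting in Proposition 16.

## A Integral representation of probes

*Proof of Lemma 7.* Put $\varphi(\xi)=(1+tx)^2\psi(x)$ for $\xi=x/(1+tx)$, and $\varphi=0$ elsewhere. If $0\in V$, instead continue $\varphi$ to $[-r,0]$ by its tangent line at $0$ times a smooth cutoff. Since $tx\le1$ on $V$ and $r\le L$, we have $|\varphi^{(j)}|=O(1/(Lr^j))$ for $j\le2$, away from the images of the kinks. The support lies in an interval $\tilde V$ of length $\Theta(r)$.

For $0\le a\le L$, let $\tilde a=a/(1+ta)$. Then

$$\tilde P(\tilde a+\mathrm iv)=\sum_i\frac{x_i}{(x_i-a)^2/(1+ta)^2+v^2(1+tx_i)^2}\le4P(a+\mathrm iv).$$

By calmness, (1) and (2), the average of $\tilde P(\cdot+\mathrm iv)$ over $\tilde V$ is therefore $\lesssim1+r/v$.

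Let $\mathsf p_v(u)=v/(\pi(u^2+v^2))$ be the Poisson kernel, and regard $\varphi''$ as a measure. Define

$$dq=-\frac4\pi\,v\,(\mathsf p_v*\varphi'')(u)\,du\,dv\qquad(v\ge v_0).$$

Then

$$\int\operatorname{Im}\frac{dq}{\xi-z}=-4\int_{v_0}^\infty v\,(\mathsf p_{2v}*\varphi'')(\xi)\,dv .$$

The right side acts on $\varphi$ by the Fourier multiplier $(1+2v_0|\tau|)e^{-2v_0|\tau|}$, which is the transform of $\kappa$.

We have $|\mathsf p_v*\varphi''|\le\mathsf p_v*\nu_v$ for the following measures on $\tilde V$.

- For $v\le r$, take $\nu_v=|\varphi''|$. It has density $O(1/(Lr^2))$, plus atoms of mass $O(1/(Lr))$ at the images of the kinks.
- For $v>r$, use $|\mathsf p_v''|=O(\mathsf p_v/v^2)$ and take $\nu_v$ of density $O(1/(Lv^2))$.

Hence $\int d|q|/v=O(\int\|\nu_v\|\,dv)=O(1/L)$.

The semigroup property of the Poisson kernel gives

$$\int\mathsf p_v(u-a)\tilde P(u+\mathrm iv)\,du=2\tilde P(a+2\mathrm iv)\le2\tilde P(a+\mathrm iv).$$

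Therefore

$$\int\tilde P\,\frac{d|q|}v\lesssim\int_{v_0}^r\frac{1+r/v}{Lr}\,dv+\frac{\lambda(G)}L+\int_r^\infty\frac r{Lv^2}\,dv\lesssim\frac{\lambda(G)}L .\qquad∎$$

## B Gradients of spectral tests

*Proof of Lemma 12.* We first show that, for every $j\ge1$ and every $\gamma\ge0$,

$$|g[J]|\le\eta^{2j}\quad(|J|=j),\qquad\sum_{|J|=j}|g[J]|^2\prod_{i\in J}\gamma_i\le\eta^{2j}.\tag{13}$$

By continuity we may assume that the $\gamma_i$ are positive and distinct.

The function $f$ is entire and invariant under unitary conjugation. It is therefore invariant under all conjugations, and depends only on the characteristic polynomial. Let $J=\{i_1<\dots<i_j\}$ with $j\ge2$, and put $i_{j+1}=i_1$. Adding $\sum_s\tau_s|i_s\rangle\langle i_{s+1}|$ to $\operatorname{diag}\gamma$ replaces the factor $\prod_{i\in J}(z-\gamma_i)$ of that polynomial by $\prod_{i\in J}(z-\gamma_i)-\tau_1\cdots\tau_j$. So $g[J]$ is the mixed derivative $\partial_{\tau_1}\cdots\partial_{\tau_j}f$ at $\tau=0$. This also provides its continuous extension.

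Let $\varrho=\operatorname{diag}\gamma/\sum_i\gamma_i$ and $N\sim\operatorname{Poi}(\eta^2\sum_i\gamma_i)$. On sequences of operators, use the inner product

$$\langle O,O'\rangle=\mathbb E\operatorname{tr}(O_N^\dagger O'_N\varrho^{\otimes N}).$$

The test is the sequence $M_N=M\otimes I$, with $M_N=0$ for $N<S$, and it has norm at most $1$. Differentiation gives $g[J]=\langle M,O_J\rangle$. Here $O_J$ is the sum over all placements of the $j$ operators $|i_s\rangle\langle i_{s+1}|/\gamma_{i_{s+1}}$ on distinct tensor factors. Bounding each placement in trace norm gives the first part of (13).

On one factor, the identity and the off-diagonal matrix units are mutually orthogonal. Hence different placements are orthogonal, and so are the operators $O_J$ for different $J$. The factorial moments of $N$ give $\|O_J\|^2=\eta^{2j}/\prod_{i\in J}\gamma_i$. Bessel's inequality proves the second part of (13).

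For $j=1$, take $O_i=N_i/\gamma_i-\eta^2$, where the letter counts $N_i$ are independent Poisson variables with means $\eta^2\gamma_i$. Bessel's inequality applies again, and $\partial_if$ is a difference of two numbers in $[0,\eta^2]$. This proves (13).

Let $E_s(V)$ be the part of the sum in (13), for sets of size $s$, in which all coordinates lie in $V$. Each point lies in $O(\log T)$ standard intervals, so

$$\sum_VE_s(V)\lesssim\eta^{2s}.\tag{14}$$

Choose a constant $d\ge k+1$ with $T^{9(k+1)}\eta^{2d}\le\eta^{2(k+1)}$. Let $V$ be crowded and standard, with length $r$ and mass $W=\mu_\gamma(V)$.

*Case 1: $W<4d\sup V$.* Then $r^2=O(\sup V)$. If $0\notin V$, all coordinates in $V$ are at least $\sup V/3=\Omega(r^2)$, so $e_j(V)^2=O(E_j(V))$. If $0\in V$, then $r=O(1)$. There are $O(1)$ such intervals, and the first part of (13) handles them.

*Case 2: $W\ge4d\sup V$.* Then $W=\Omega(r^2)$. Using only indices whose coordinates lie in $V$, define

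$$B(J,s)=\sum_{|J'|=s,\;J'\cap J=\emptyset}\big|r^{|J|+s}g[J\cup J']\big|^2\prod_{l\in J'}\frac{\gamma_l}W .$$

For $i\in J$ and $l\notin J\cup J'$, divided differences satisfy

$$g[J\cup J']=g[(J\setminus i)\cup J'\cup l]+(\gamma_i-\gamma_l)\,g[J\cup J'\cup l].$$

Square this and sum over $l$ with weights $\gamma_l/W$. When $|J|,s\le d$, these weights add up to at least $1/2$. We obtain

$$B(J,s)\le4(s+1)\big(B(J\setminus i,s+1)+B(J,s+1)\big).$$

Start from $B(J,0)$ with $|J|=j$, and iterate until the set is empty or $s=d$. This leaves $O(1)$ terms, of two kinds:

- $B(\emptyset,s)=O(E_s(V))$, where $j\le s\le d$;
- $B(J_0,d)=O\big((r^2T^7)^{|J_0|}E_{d+|J_0|}(V)\big)$, where $\emptyset\ne J_0\subset J$.

The second bound uses $\gamma_i\ge T^{-7}$. Since $r=O(T)$, summing over $V$ with (14) and the choice of $d$ proves the lemma. ∎

## C Paths between vectors with close moments

*Proof of Lemma 13.* Let $p_j$ denote the $j$-th power sum. We proceed in stages $j=1,\dots,k+1$, always writing $u$ for the current vector. At the start of stage $j$, the sums $p_1,\dots,p_{j-1}$ of $u$ and $v$ agree. Equivalently, $D$ is orthogonal to all polynomials of degree at most $j-2$. A stage $j\le k$ ends when $p_j$ agrees too. The last stage ends when $u=v$.

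Suppose stage $j$ has not ended. Group the nonempty segments, from left to right, into maximal runs of equal sign. Take the monic polynomial with one root between each two consecutive runs. Its product with $D$ has the sign of the last run and has nonzero integral. So there are at least $j$ runs. If there are exactly $j$, the last one has the sign of $p_j(v)-p_j(u)$.

We can thus choose $j$ disjoint segments with alternating signs. For $j\le k$, we can also arrange that the sign $\varsigma$ of the last one is the sign of $p_j(v)-p_j(u)$. Let $J$ be their index set, and put $h(z)=\varsigma\prod_{i\in J}(z-u_i)$. Counting roots to the right shows that $h>0$ on each chosen segment. By alternation no $v_i$ with $i\in J$ is a root, so $\tau^*=\min_{i\in J}h(v_i)>0$.

For $0<\tau<\tau^*$, the polynomial $h-\tau$ has a root in each chosen segment. It has degree $j$, so these roots are simple and there are no others. They move monotonically from $u_i$ towards $v_i$. At $\tau=\tau^*$ some $v_i$ is a root, so one of the moving points reaches its target. We make this move, stopping early if the stage ends. Segments only shrink, and each move either ends a stage or removes a segment. So there are finitely many moves.

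During a move of order $j$, the derivative of $p_l$ is $\varsigma$ times the divided difference of $lz^{l-1}$ at the moving points. It is $0$ for $l<j$, equals $\varsigma j$ for $l=j$, and is $O(1)$ for $j<l\le k$. So the invariant is preserved, and by induction each stage $j\le k$ has weight $O(\varepsilon)$. Finally, every moving point has speed at least $1$, because all points lie in $[0,1]$. Hence the last stage has weight at most the initial $\|u-v\|_1$. ∎

## D Limits on universal speed-ups

Given a function on a finite set, one query on the uniform superposition provides purified access to the distribution of its values. Both lower bounds use oracles of this form.

**Proposition 15.** *For even $n$, there is a spectral problem in dimension $n$ with $\mathsf S=O(n^3\log n)$ and $\mathsf Q=\Omega(n^2)$.*

*Proof.* Take binary linear codes $\mathcal C'\subset\mathcal C$ of length $n/2$, with $\mathcal C'$ of codimension one. Choose them so that $\mathcal C$ has distance $\Omega(n)$ and $\mathcal C'$ has dual distance $\Omega(n)$; random codes of rate about $1/2$ do this. For $z\in\mathcal C$, let $\bar z\in\{0,1\}^n$ be $z$ followed by its complement. Define a spectrum by

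$$\alpha_i\propto4(2n-i)+\bar z_i .$$

The normalizing constant is $\Theta(n^2)$ and does not depend on $z$. Distinct codewords give spectra at $\ell^1$-distance $\Omega(1/n)$. The problem is to decide whether $z\in\mathcal C'$.

*Queries.* The uniform distributions on $\mathcal C'$ and on $\mathcal C\setminus\mathcal C'$ are both $\Omega(n)$-wise uniform. By the polynomial method (Beals et al., 2001), the decision needs $\Omega(n)$ queries to $z$. Encode each $z_i$ by a string of $2n+1$ bits with weight $n+z_i$. Decoding one such string needs $\Omega(n)$ queries. Quantum query complexity is multiplicative, up to constants, under composition of partial Boolean functions (Høyer, Lee and Špalek, 2007; Lee et al., 2011). So the encoded problem needs $\Omega(n^2)$ queries.

Send each position of string $i$ to $i$ if its bit is $1$, and to $i+n/2$ otherwise. Add $4(2n-i)-n$ fixed preimages of every $i\in[n]$. The resulting function has distribution $\alpha$, so $\mathsf Q=\Omega(n^2)$.

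*Copies.* Apply weak Schur sampling to $S=\lceil Cn^3\log n\rceil$ copies, for a large constant $C$. The outcome $\lambda$ has probability $\dim(\lambda)s_\lambda(\alpha)$. Put $l_i=\lambda_i+n-i$ and $N=\sum_il_i=S+\binom n2$. We have

$$\dim\lambda=\frac{S!\prod_{i<j}(l_i-l_j)}{\prod_il_i!},\qquad s_\lambda(\alpha)\le\frac{\prod_i\alpha_i^{\lambda_i}}{\prod_{i<j}(1-\alpha_j/\alpha_i)} .$$

The inequality holds because a semistandard tableau of shape $\lambda$ is determined by how often each letter $j>i$ occurs in row $i$. Let $\operatorname{Mult}$ be the multinomial law with parameters $N,\alpha$, and write $l=N\alpha+d$. Since $\alpha_i-\alpha_j=\Omega((j-i)/n^2)$,

$$\Pr[\lambda]\le\operatorname{Mult}(l)\prod_{i<j}\frac{l_i-l_j}{S(\alpha_i-\alpha_j)}\le\operatorname{Mult}(l)\exp\Big(n+O\Big(\frac{\|d\|_1}{Cn}\Big)\Big).$$

Under $\operatorname{Mult}$, Hoeffding's inequality gives $\Pr[\|d\|_1\ge h]\le2^ne^{-h^2/(2N)}$. Fix $c>0$ and sum over dyadic ranges of $\|d\|_1\ge cN/n$. For large $C$, this shows that $\|l/N-\alpha\|_1<c/n$ with probability $1-o(1)$. For small $c$, that identifies $z$. ∎

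**Proposition 16.** *There is a label-invariant problem about classical distributions on $2n$ points that takes $O(n\log n)$ classical samples and needs $\Omega(n)$ purified queries.*

*Proof.* Promise that every nonzero probability is at least $1/(2n)$, and ask for the parity of the support size. With high probability, $O(n\log n)$ samples reveal the whole support. For $z\in\{0,1\}^n$, the function $(i,c)\mapsto(i,cz_i)$ on $[n]\times\{0,1\}$ satisfies the promise and has support size $n+|z|$. Computing the parity of $z$ needs $\Omega(n)$ quantum queries (Beals et al., 2001). ∎
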